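# The Price of Simultaneous Local Performance Guarantees in Cooperative Robust Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ cooperating filters can be tuned to give any one node its best $H_\infty$ performance. This paper asks how much is lost when a single tuning must serve every node. The plant is linear and not asymptotically stable, and the nodes exchange their estimates over links with isotropic noise. Suppose that each sensor measures the whole state isotropically, and that each node weights its neighbours by constant scalar beliefs. Then the worst-case loss in the squared local attenuation level is of order exactly $N$ on directed networks, and of order exactly $N^{2/3}$ when links are equally noisy in both directions. On such reciprocal networks, the $N^{2/3}$ guarantee extends to partial measurements drawn from a fixed finite list, with the modelling disturbance weighted as in the usual global criterion. Arbitrary time-varying gains can still lose a factor of order $N/\log^3N$ on directed networks and $\log N/\log\log N$ on reciprocal ones.

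## I. Introduction

Distributed $H_\infty$ filters are usually designed against a criterion that aggregates the errors of all nodes [2], [3]. Zamani and Ugrinovskii [1] turned attention to the individual node. In their network each filter holds beliefs about the accuracy of its neighbours. It guarantees a local attenuation level provided that the neighbours' errors obey an integral quadratic constraint, and the beliefs serve as tuning parameters.

A node's estimate is also the message it sends, so the beliefs that suit one node may harm another. This raises a question about tuning. *If each node's performance is compared with what it would get were the whole network tuned for it alone, how small can the worst ratio be made?* We study this question for unconditional levels, which assume nothing about the neighbours' errors.

Several works are related. Li and Sanfelice [4] optimize local and global $H_\infty$ gains of interconnected observers by matrix inequalities. Agents who choose averaging weights for their own benefit are studied in [5] and, with transmission noise, in [6]. Barooah and Hespanha [7] showed that effective resistances are the variances of the best linear unbiased estimates from relative measurements. One estimator attains all those variances at once, whereas our filters cannot attain all their individual optima. Our problem also resembles oblivious routing [8], except that all sources must share one memoryless rule for splitting flow. To our knowledge, the ratio above has not been bounded in earlier work.

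Our main results concern scalar beliefs and isotropic full-state sensors, a setting that includes every scalar plant that is not asymptotically stable. The ratio is at most $N$ (Theorem 1), and at most $4N^{2/3}$ on reciprocal networks (Theorem 2). Both orders are attained on trees of degree three (Theorem 4). The $N^{2/3}$ design is explicit, and its gain over $N$ comes from penalizing the disagreement between neighbours. Theorem 3 extends it to finitely many types of partial sensors, with a constant depending on the plant and the types. Theorem 5 gives weaker lower bounds that hold for all time-varying gains.

*Notation.* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_T$ is the norm of $\mathcal L_2[0,T]$, a prime denotes transposition, and $a_+=\max(a,0)$. A vector $u\in\mathbb R^N$ is always extended by $u_0=0$.

## II. Problem Formulation and Preliminaries

### A. The plant and the distributed estimator

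The plant and the measurement at node $i\in\{1,\dots,N\}$ are

$$\dot x=Ax+Bw,\qquad y_i=C_ix+D_iv_i,\qquad x\in\mathbb R^n.$$

Let $E_i=D_iD_i'>0$ and $H_i=C_i'E_i^{-1}C_i$. A node without a sensor has $C_i=0$.

Throughout, **$A$ is not Hurwitz**. Let $\mathcal U\ne\{0\}$ be its invariant subspace for the eigenvalues with nonnegative real part. A *persistent mode* is a function $z(t)=e^{At}z_0$ with $0\ne z_0\in\mathcal U$. It does not tend to zero, and $\|z\|_T\to\infty$.

For each link $(i,j)\in\mathbf E$, node $i$ receives

$$c_{ij}=\hat x_j+\sqrt{g_{ij}}\,\epsilon_{ij},\qquad g_{ij}>0.$$

Let $\mathbf N_i=\{j:(i,j)\in\mathbf E\}$. The network is *reciprocal* if $(i,j)\in\mathbf E$ implies $(j,i)\in\mathbf E$ and $g_{ij}=g_{ji}$. The example in [1] has links of this kind. The filters are

$$\dot{\hat x}_i=A\hat x_i+L_i(y_i-C_i\hat x_i)+\sum_{j\in\mathbf N_i}K_{ij}(c_{ij}-\hat x_i),\tag{1}$$

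with gains piecewise continuous in time. The errors $e_i=\hat x_i-x$ satisfy

$$\dot e_i=Ae_i-Bw+L_i(D_iv_i-C_ie_i)+\sum_{j\in\mathbf N_i}K_{ij}\big(e_j-e_i+\sqrt{g_{ij}}\,\epsilon_{ij}\big).\tag{2}$$

Let $d$ collect $\sqrt N w$ and all $v_i$, $\epsilon_{ij}$. The *local level* $\gamma_i^2$ is the infimum of the numbers $\gamma^2$ such that, for every initial error, there is $\beta<\infty$ with

$$\|e_i\|_T^2\le\beta+\gamma^2\|d\|_T^2\qquad\text{for all } d \text{ and } T.\tag{3}$$

The weight $N$ on $\|w\|^2$ is that of the global criterion in [1]. It matters only in Theorem 3. All other results hold for any positive weight.

The minimum energy filters of [1] have gains of the form

$$L_i=Q_i(t)C_i'E_i^{-1},\qquad K_{ij}=Q_i(t)\Upsilon_{ij},\qquad Q_i(t)>0,\quad 0\le\Upsilon_{ij}\le g_{ij}^{-1}I.\tag{4}$$

There $Q_i$ solves a local Riccati equation, and the constant symmetric matrix $\Upsilon_{ij}$ encodes the belief of node $i$ about node $j$.

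Let $\mathcal F$ be the class of filters (1), (4) with scalar beliefs $\Upsilon_{ij}=f_{ij}I$ whose errors tend to zero when $d=0$. The matrices $Q_i(t)>0$ are otherwise arbitrary. For $n=1$, scalar beliefs are no restriction.

### B. Representation of the information paths by flows

Except in Section IV-B we use the following assumption.

**Assumption 1.** $H_i=h_iI$ with $h_i\ge0$, and from every node a directed path in $\mathbf E$, possibly of length zero, leads to a node with $h_k>0$.

Add a ground vertex $0$. For each $k$ with $h_k>0$, add an edge $(k,0)$ with $g_{k0}=1/h_k$. Call the enlarged edge set $\bar{\mathbf E}$. A *unit flow from $i$* is a function $\theta\ge0$ on $\bar{\mathbf E}$ such that

$$\sum_{(k,l)\in\bar{\mathbf E}}\theta_{kl}(u_k-u_l)=u_i\qquad\text{for all }u\in\mathbb R^N.\tag{5}$$

Thus a flow runs from receivers towards the sources of their information. Its energy is $\mathcal E(\theta)=\sum g_{kl}\theta_{kl}^2$.

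Let $r_i$ be the least energy of a unit flow from $i$. This is the resistance from $i$ to ground when each edge conducts in one direction only; cf. [9]. By the Karush–Kuhn–Tucker conditions, a unit flow is optimal if and only if there is a potential $\phi$ with

$$g_{kl}\theta_{kl}=(\phi_k-\phi_l)_+,\qquad\phi_0=0.\tag{6}$$

Then (5) gives $\phi_i=r_i$. An optimal flow runs strictly downhill. It is therefore a convex combination of simple paths from $i$ to $0$, and $\phi_k>0$ at every node $k\ne0$ that it visits.

### C. Distributed estimation problem

Theorem 1 will show that $r_i$ is the best level of node $i$ within $\mathcal F$.

**Problem 1.** Determine how large

$$\rho=\inf_{\mathcal F}\ \max_i\ \frac{\gamma_i^2}{r_i}$$

can be on a network of $N$ nodes, and construct filters that achieve this bound.

## III. Distributed Filtering with Simultaneous Local Guarantees

We begin with a dissipation inequality of the type used in [1]–[3]. Define

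$$\Psi_\Upsilon(e)=\sum_{(k,l)\in\mathbf E}\Big[2e_k'\Upsilon_{kl}(e_k-e_l)-g_{kl}\|\Upsilon_{kl}e_k\|^2\Big].$$

This expression is concave in $\Upsilon$ and vanishes at $\Upsilon=0$.

**Lemma 1.** Let $Y_k=Y_k'\ge0$ and

$$\Phi(e)=\sum_ke_k'\big(H_k-A'Y_k-Y_kA-Y_kBB'Y_k\big)e_k+\Psi_\Upsilon(e).$$

Suppose that $\Phi(e)\ge\|e_i\|^2/\bar\gamma_i^2$ for all $i$ and $e$, and let $\delta>0$. For small $\eta>0$, the filter (4) with $Q_k=(Y_k+\eta I)^{-1}$ has exponentially stable error dynamics, and $\gamma_i^2\le(1+\delta)\bar\gamma_i^2$ for all $i$.

*Proof.* Let $\Phi_\eta$ be the form $\Phi$ with $Y_k+\eta I$ in place of $Y_k$. Since $\Phi$ is positive definite, $\Phi_\eta\ge\Phi/(1+\delta)$ for small $\eta$.

Differentiate $V=\sum_ke_k'Q_k^{-1}e_k$ along (2) and use

$$
\begin{aligned}
-2e_k'Q_k^{-1}Bw&\le\|w\|^2+\|B'Q_k^{-1}e_k\|^2,\\
2e_k'C_k'E_k^{-1}D_kv_k&\le\|v_k\|^2+e_k'H_ke_k,\\
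2\sqrt{g_{kl}}\,e_k'\Upsilon_{kl}\epsilon_{kl}&\le\|\epsilon_{kl}\|^2+g_{kl}\|\Upsilon_{kl}e_k\|^2 .
\end{aligned}
$$

This gives $\dot V\le\|d\|^2-\Phi_\eta(e)$, and both claims follow. ∎

Under Assumption 1 we take $Y_k=0$ and $\Upsilon_{kl}=f_{kl}I$. Then $\Phi$ is the sum, over the $n$ coordinates, of the scalar form

$$\Phi_f(u)=\sum_kh_ku_k^2+\sum_{(k,l)\in\mathbf E}\Big[2f_{kl}u_k(u_k-u_l)-g_{kl}f_{kl}^2u_k^2\Big].$$

This form is concave in $f$. Call $f$ *admissible* if $0\le f_{kl}\le1/g_{kl}$ on $\mathbf E$.

The next lemma gives the beliefs that suit a single node. Its proof is a discrete ground state (Picone) identity; cf. [10].

**Lemma 2.** For each $i$ there is an admissible $f^i$ with $\Phi_{f^i}(u)\ge u_i^2/r_i$ for all $u$.

*Proof.* Take the optimal flow $\theta$ from $i$ and its potential $\phi$. Set $f^i_{kl}=\theta_{kl}/\phi_k$ if $\theta_{kl}>0$, and $f^i_{kl}=0$ otherwise.

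On a link with $\theta_{kl}>0$ we have $g_{kl}f^i_{kl}=1-\phi_l/\phi_k$, so $f^i$ is admissible. The term of this link in $\Phi_{f^i}$ equals

$$\theta_{kl}\Big[\frac{u_k^2}{\phi_k}-\frac{u_l^2}{\phi_l}+\phi_l\Big(\frac{u_k}{\phi_k}-\frac{u_l}{\phi_l}\Big)^2\Big].$$

If $\theta_{k0}>0$, then $h_ku_k^2=\theta_{k0}u_k^2/\phi_k$. The remaining terms are nonnegative. Drop them and the squares, and apply (5) to the vector with entries $u_k^2/\phi_k$ on the nodes visited by $\theta$ and zero elsewhere. The result is $u_i^2/\phi_i=u_i^2/r_i$. ∎

For the converse, fix a filter in $\mathcal F$. Put $f_{k0}=h_k$ and define the matrix $M$ by

$$(Mu)_k=\sum_{l:(k,l)\in\bar{\mathbf E}}f_{kl}(u_k-u_l).$$

**Lemma 3.** The matrix $M$ is invertible, and

$$\theta^i_{kl}=(M^{-1})_{ik}f_{kl}\tag{7}$$

is a unit flow from $i$. Moreover, $\gamma_i^2\ge\mathcal E(\theta^i)$.

*Proof.* Let $z$ be a persistent mode. If $Mu=0$, then $e_k=u_kz$ solves (2) with $d=0$, so convergence forces $u=0$. Thus $M$ is an invertible, diagonally dominant matrix with nonpositive off-diagonal entries, and $M^{-1}\ge0$ entrywise. Identity (5) for $\theta^i$ reads $(M^{-1}Mu)_i=u_i$.

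Now choose $w=0$ and

$$\epsilon_{kl}=\sqrt{g_{kl}}\,\theta^i_{kl}z,\qquad v_k=g_{k0}\theta^i_{k0}D_k'E_k^{-1}C_kz,$$

with $v_k=0$ if $h_k=0$. Then $\|d\|^2=\mathcal E(\theta^i)\|z\|^2$.

Let $u$ solve $(Mu)_k=\sum_lf_{kl}g_{kl}\theta^i_{kl}$, where the sum includes $l=0$. For $e_k=u_kz$, the term multiplying $Q_k(t)$ in (2) vanishes at every node, so this is an error trajectory. By (7), $u_i=\mathcal E(\theta^i)$. Substitute into (3) and let $T\to\infty$. ∎

**Theorem 1.** Under Assumption 1, $\inf_{\mathcal F}\gamma_i^2=r_i$ for each $i$. Given positive $\lambda_i$ with $\sum_i\lambda_i=1$ and $\delta>0$, one time-invariant filter in $\mathcal F$ satisfies

$$\gamma_i^2\le(1+\delta)\,r_i/\lambda_i\qquad\text{for all }i.$$

In particular, $\rho\le N$.

*Proof.* For $f=\sum_j\lambda_jf^j$, concavity and Lemma 2 give $\Phi_f(u)\ge\sum_j\lambda_ju_j^2/r_j$. Lemma 1 yields the displayed bound. Letting $\lambda_i\to1$ gives $\inf_{\mathcal F}\gamma_i^2\le r_i$, and Lemma 3 gives the reverse inequality. Taking all $\lambda_i=1/N$ gives $\rho\le N$. ∎

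This proof bounds a weighted sum of the nodes' error energies. No such bound can improve on $N$, even on reciprocal networks. To see this, take one sensor with $h=1$ and nearly noiseless links, so that all $r_i$ are close to $1$. For any gains, a sensor disturbance of energy $\|z\|_T^2$ sustains $e_k=z$ at all $N$ nodes.

## IV. Design of an Estimator for Reciprocal Networks

### A. Full-state sensors

Let the network be reciprocal. Sums over $\{k,l\}$ count each two-way link and each ground edge once. Define the grounded Laplacian by

$$u'\mathbf Lu=\sum_{\{k,l\}}\frac{(u_k-u_l)^2}{g_{kl}}.$$

Let $\Gamma=\mathbf L^{-1}$ and $\Gamma_{k0}=r_0=0$. The maximum principle gives $0\le\Gamma_{kl}\le\min(\Gamma_{kk},\Gamma_{ll})$; see [11] for electrical background.

The potential $\phi_k=\Gamma_{ik}$ defines a unit flow from $i$ through (6). Hence $r_i=\Gamma_{ii}$. For each edge put

$$s_{kl}=\frac{r_k+r_l-2\Gamma_{kl}}{r_k+r_l}\in(0,1],\qquad\sigma_{kl}=\frac1{g_{kl}}\sqrt{\frac{s_{kl}}N}.\tag{8}$$

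The numerator of $s_{kl}$ is the effective resistance between $k$ and $l$. Foster's identity states that

$$\sum_{\{k,l\}}\frac{(r_k+r_l)s_{kl}}{g_{kl}}=\operatorname{tr}(\mathbf L\Gamma)=N.\tag{9}$$

The numbers $s_{kl}$ control the optimal flows of all nodes at once.

**Lemma 4.** The optimal flow $\theta$ from any node $i$ satisfies

$$g_{kl}\theta_{kl}\le2r_is_{kl},\qquad\sum_l\theta_{kl}\le r_i/r_k.$$

*Proof.* Fix $k\ne0$. The function $l\mapsto\Gamma_{il}-\Gamma_{ik}\Gamma_{kl}/r_k$ vanishes at $k$ and $0$ and is superharmonic elsewhere. It is therefore nonnegative. Since $\Gamma_{ik}\le r_i$ and $\Gamma_{kl}\le r_k$, we get

$$g_{kl}\theta_{kl}=(\Gamma_{ik}-\Gamma_{il})_+\le\frac{r_i}{r_k}(r_k-\Gamma_{kl}).\tag{10}$$

Divide by $g_{kl}$, sum over $l$, and use $(\mathbf L\Gamma)_{kk}=1$. This proves the second inequality.

For the first, put $a=r_k-\Gamma_{kl}\ge0$ and $b=r_l-\Gamma_{kl}\ge0$. Then

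$$s_{kl}=\frac{a+b}{a+b+2\Gamma_{kl}}\ge\frac a{a+2\Gamma_{kl}}\ge\frac a{2r_k}.$$

Combine this with (10). ∎

The central estimate concerns the form

$$\mathcal P(u)=\sum_{\{k,l\}}\sigma_{kl}(u_k-u_l)^2+\frac1N\sum_k\frac{u_k^2}{r_k}.$$

**Lemma 5.** For all $i$ and $u$, $\;u_i^2\le2N^{2/3}r_i\,\mathcal P(u)$.

*Proof.* Let $m=\lceil N^{1/3}\rceil$. Draw a random path from a path decomposition of the optimal flow $\theta$ from $i$. Independently, draw $\tau$ uniformly from $\{0,\dots,m-1\}$. Follow the path for $\tau$ steps, or until it reaches $0$.

Let $\tilde\theta_{kl}$ be the probability of traversing $(k,l)$. Let $\nu_k$ be the probability of stopping at $k\ne0$. Telescoping along the path gives

$$u_i=\sum_{(k,l)}\tilde\theta_{kl}(u_k-u_l)+\sum_k\nu_ku_k.$$

We have $\tilde\theta\le\theta$, $\sum\tilde\theta_{kl}\le(m-1)/2$ and $\sum\nu_k\le1$. The full path visits $k$ at most once, and does so with probability $\sum_l\theta_{kl}$. Lemma 4 therefore gives $\nu_k\le r_i/(mr_k)$.

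Each link carries flow in at most one direction, so the Cauchy–Schwarz inequality gives

$$u_i^2\le\Big(\sum_{(k,l)}\frac{\tilde\theta_{kl}^2}{\sigma_{kl}}+N\sum_kr_k\nu_k^2\Big)\mathcal P(u).$$

The second term in the bracket is at most $Nr_i/m\le N^{2/3}r_i$. For the first term, Lemma 4 and another application of Cauchy–Schwarz give

$$
\begin{aligned}
\sum\frac{\tilde\theta_{kl}^2}{\sigma_{kl}}
&\le\sqrt N\sum\tilde\theta_{kl}\frac{g_{kl}\theta_{kl}}{\sqrt{s_{kl}}}
\le\sqrt{2Nr_i}\sum\tilde\theta_{kl}\sqrt{g_{kl}\theta_{kl}}\\
&\le\sqrt{2Nr_i}\,\Big(\frac{m-1}2\Big)^{1/2}\mathcal E(\theta)^{1/2}
=r_i\sqrt{N(m-1)}\le N^{2/3}r_i .
\end{aligned}
$$

Adding the two bounds proves the lemma. ∎

It remains to find beliefs for which $\Phi_f$ dominates a multiple of $\mathcal P$. The symmetric beliefs $\sigma$ supply the disagreement term, but they admit link noise. We pay for that noise with the beliefs of Lemma 2. Set

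$$b_k=r_k\sum_{l\in\mathbf N_k}g_{kl}\sigma_{kl}^2,\qquad f=\frac14\sigma+\sum_j\Big(\frac{b_j}4+\frac1{2N}\Big)f^j\quad\text{on }\mathbf E.\tag{11}$$

**Theorem 2.** On a reciprocal network satisfying Assumption 1, there is an admissible $f$ such that

$$u_i^2\le4N^{2/3}r_i\,\Phi_f(u)\qquad\text{for all }i,\ u.\tag{12}$$

For $N\ge4$ it is given by (11). Consequently $\rho\le4N^{2/3}$.

*Proof.* For $N\le3$, use $f=N^{-1}\sum_jf^j$ as in Theorem 1. Let $N\ge4$.

By (9), $\sum_kb_k\le1$. Thus (11) is a convex combination of $\sigma$, the $f^j$ and $0$, all of which are admissible. Pairing the two directions of each link gives

$$\Phi_\sigma(u)=\sum_kh_ku_k^2+2\sum_{\{k,l\}\not\ni0}\sigma_{kl}(u_k-u_l)^2-\sum_kb_k\frac{u_k^2}{r_k}.$$

By concavity, Lemma 2 and $\Phi_0\ge0$,

$$\Phi_f(u)\ge\frac14\sum_kh_ku_k^2+\frac12\sum_{\{k,l\}\not\ni0}\sigma_{kl}(u_k-u_l)^2+\frac1{2N}\sum_k\frac{u_k^2}{r_k}.$$

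Since $\sigma_{k0}=h_k/\sqrt N\le h_k/2$, the right side is at least $\mathcal P(u)/2$. Lemma 5 gives (12), and Lemma 1 gives the bound on $\rho$. ∎

### B. Partial measurements

We now allow nodes that cannot detect the plant on their own. We also compare with the best level $\gamma_{i*}^2$ of node $i$ over *all* filters (1), with no restriction on the gains.

**Theorem 3.** Fix $A$, $B$ and positive semidefinite matrices $H^1,\dots,H^q$. There is a constant $\kappa_0$, depending only on these data, with the following property. Suppose that

- the network is connected and reciprocal, with arbitrary $g_{ij}$;
- each node has a type $a(i)$ with $H_i=h_iH^{a(i)}$ and $h_i\in[0,1]$;
- the pair $(A,\sum_iH_i)$ is detectable.

Then some time-invariant filter (4), with exponentially stable error dynamics, satisfies $\gamma_i^2\le\kappa_0N^{2/3}\gamma_{i*}^2$ for all $i$.

*Proof.* Discard the types that do not occur with positive $h_i$. Only finitely many sublists can remain, so the constants below may be chosen uniformly over them.

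Let $\mathcal U_a$ be the largest $A$-invariant subspace of $\mathcal U\cap\ker H^a$. Let $\Pi_a$ be the orthogonal projector onto $\mathcal U_a^\perp$. Detectability gives $\bigcap_a\mathcal U_a=\{0\}$.

*Step 1: local storage functions.* We claim that there are $Y^a\ge0$ and $\kappa\in(0,1]$ with

$$H^a-A'Y^a-Y^aA-Y^aBB'Y^a\ge\kappa\Pi_a.\tag{13}$$

If $\Pi_a=0$, take $Y^a=0$. Otherwise write $\Pi_a=U'U$, where $U$ has orthonormal rows. Then $UA=\bar AU$ and $H^a=U'\bar C'\bar CU$ for a detectable pair $(\bar A,\bar C)$.

Choose $\bar L$ and $X>0$ with $(\bar A-\bar L\bar C)'X+X(\bar A-\bar L\bar C)=-2I$. Completing a square gives

$$\bar A'X+X\bar A\le-I+\|X\bar L\|^2\,\bar C'\bar C.$$

Hence $Y^a=\tau U'XU$ satisfies (13) with $\kappa=\tau/2$ for small $\tau>0$.

*Step 2: the design.* For each type $a$, form the scalar network with the same links, with ground conductance $h_k$ at the nodes of type $a$ and zero elsewhere. Denote its resistances, Laplacian and inverse Laplacian by $r_i^a$, $\mathbf L^a$ and $\Gamma^a$. Let $f^a$ be its beliefs from Theorem 2. Set

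$$Y_k=h_kY^{a(k)},\qquad\Upsilon_{kl}=\frac\kappa q\sum_af^a_{kl}\Pi_a.$$

These beliefs satisfy (4). Since $h_k^2\le h_k$, (13) shows that the local term of node $k$ in $\Phi$ is at least $\kappa h_k\|\Pi_{a(k)}e_k\|^2$. Concavity gives $\Psi_\Upsilon\ge(\kappa/q)\sum_a\Psi_{f^a\Pi_a}$. Applying (12) to each coordinate of $(\Pi_ae_k)_k$, we obtain

$$\Phi(e)\ge\frac\kappa{4qN^{2/3}}\sum_a\frac{\|\Pi_ae_i\|^2}{r_i^a}\qquad\text{for every }i.$$

Let $\bar r_i$ be the least $r$ for which $\bigcap\{\mathcal U_a:r_i^a\le r\}=\{0\}$, an empty intersection being $\mathcal U$. The projectors of the types with $r_i^a\le\bar r_i$ sum to a positive definite matrix, and there are finitely many such sums. By Lemma 1, one filter therefore satisfies $\gamma_i^2\le\kappa_1N^{2/3}\bar r_i$ for all $i$, where $\kappa_1$ depends only on the fixed data.

*Step 3: the benchmark.* Fix $i$. By the definition of $\bar r_i$, some persistent mode $z$ lies in every $\mathcal U_a$ with $r_i^a<\bar r_i$. Call the other types *far*, and put

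$$u^a_k=\Gamma^a_{ik}/r_i^a,\qquad u_k=\min_{a\text{ far}}u^a_k.$$

Then $u\ge0$, $u_i=1$ and $(u^a)'\mathbf L^au^a=1/r_i^a$. Choose

$$w=0,\qquad v_k=u_kD_k'E_k^{-1}C_kz,\qquad\epsilon_{kl}=(u_k-u_l)z/\sqrt{g_{kl}}.$$

Every innovation in (2) vanishes along $e_k=u_kz$. This is therefore an error trajectory for any gains.

Only nodes of far types have $v_k\ne0$. Also $u_k\le u_k^a$ for far $a$, and $(u_k-u_l)^2\le\sum_{a\text{ far}}(u_k^a-u_l^a)^2$. With $\kappa_2=\max(2,\max_a\|H^a\|)$, it follows that

$$\|d\|^2\le\kappa_2\|z\|^2\sum_{a\text{ far}}\frac1{r_i^a}\le\frac{q\kappa_2}{\bar r_i}\|z\|^2 .$$

Since $e_i=z$, (3) gives $\gamma_{i*}^2\ge\bar r_i/(q\kappa_2)$. Take $\kappa_0=q\kappa_1\kappa_2$. ∎

## V. Limits of Simultaneous Local Performance

### A. Sharpness of the two bounds

The flows (7) of different nodes split in the same proportions at each vertex. A long path cannot then carry two of them in opposite directions without much back-and-forth traffic. This is the diffusive behaviour of reversible chains on a path (cf. [12]), and we force it at every scale of a tree.

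**Theorem 4.** There is an absolute constant $c>0$ such that, for every plant with $A$ not Hurwitz and every $N$, the following networks of $N$ nodes satisfying Assumption 1 exist:

1. a network with $\rho\ge cN$;
2. a reciprocal network with $\rho\ge cN^{2/3}$.

In both cases the graph is a tree of maximum degree at most three, with links in both directions.

*Proof.* Since $\rho\ge1$, we may assume that $N$ is large.

*Step 1: the network.* Take a complete binary tree with $m=2^p$ leaves. The leaves have $h_k=1$ and no other node has a sensor. Put $(\mu,\nu)=(1,1/m)$ in case 1 and $(\mu,\nu)=(\sqrt m,1)$ in case 2.

For $0\le j<p$, replace each edge between heights $j$ and $j+1$ by a path of $\ell_j=\lceil\mu2^{3j/4}\rceil$ two-way links. On such a path, an edge $(k,l)$ directed towards the leaves has $g_{kl}=9/\ell_j^3$. An edge directed towards the root has $g_{kl}=9\nu/\ell_j^3$.

The number of nodes is $1+\sum_j\ell_jm2^{-j}\le9\mu m$. Choose the largest $m$ with $9\mu m\le N$. Then $m$ has order $N$ in case 1 and order $N^{2/3}$ in case 2. Attach any remaining nodes to the root as a path without sensors, with total resistance $1/m$ in each direction.

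The flow that splits evenly from the root has energy at most

$$\frac1m\Big(1+9\sum_j\frac{2^j}{\ell_j^2}\Big)\le\frac{32}m.$$

From any node, the path to the root has resistance at most $14/m$, because $9\nu\sum_j\ell_j^{-2}\le(9/m)\sum_j2^{-3j/2}$. That path uses none of the directed edges of the even flow. Hence $r_i\le46/m$ for all $i$.

We show that every filter in $\mathcal F$ has $\mathcal E(\theta^i)>1/4$ for some $i$. By Lemma 3, this gives $\rho\ge m/184$ and proves the theorem.

*Step 2: traffic on one path.* Suppose that $\mathcal E(\theta^i)\le1/4$ for all $i$. For a vertex $k$ of the original binary tree, let $\omega(k)$ be the amount of $\theta^k$ that enters the ground at leaves of the subtree of $k$.

Let $k'$ be the parent of $k$, and let $k=k_0,k_1,\dots,k_\ell=k'$ be the path between them. Put $\alpha=1-\omega(k)$. Let $\alpha'$ be the amount of $\theta^{k'}$ that enters the ground in the subtree of $k$. We claim that

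$$\alpha\ge\tfrac12\quad\Longrightarrow\quad\alpha'\le\tfrac14.\tag{14}$$

Assume $\alpha\ge1/2$ and $\alpha'>0$. Define

$$a_s=\frac{(M^{-1})_{kk_s}}{\alpha},\qquad b_s=\frac{(M^{-1})_{k'k_s}}{\alpha'},\qquad f_s^{\uparrow}=f_{k_{s-1}k_s},\qquad f_s^{\downarrow}=f_{k_sk_{s-1}}.$$

Across each link of the path, $\theta^k$ has net upward flow $\alpha$ and $\theta^{k'}$ has net downward flow $\alpha'$. By (7), for $1\le s\le\ell$,

$$a_{s-1}f_s^\uparrow-a_sf_s^\downarrow=1,\qquad b_sf_s^\downarrow-b_{s-1}f_s^\uparrow=1.$$

Subtracting these equations, and noting that $b_sf_s^\downarrow\ge1$, we get

$$J_s:=(a_s+b_s)f_s^\downarrow=(a_{s-1}+b_{s-1})f_s^\uparrow\ge1.$$

Put $\psi_s=b_s/(a_s+b_s)\in[0,1]$. The second conservation law becomes $J_s(\psi_s-\psi_{s-1})=1$. Hence $\sum_s1/J_s\le1$, and convexity gives $\sum_sJ_s^2\ge\ell^3$.

On the $s$th downward edge, whose resistance is $9/\ell^3$, we have $J_s=\theta^k/\alpha+\theta^{k'}/\alpha'$. The triangle inequality now gives

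$$3\le\Big(\frac9{\ell^3}\sum_sJ_s^2\Big)^{1/2}\le\frac{\mathcal E(\theta^k)^{1/2}}\alpha+\frac{\mathcal E(\theta^{k'})^{1/2}}{\alpha'}\le1+\frac1{2\alpha'}.$$

This proves (14).

*Step 3: induction.* At a leaf, $\omega(k)^2\le\mathcal E(\theta^k)\le1/4$, so $\omega(k)\le1/2$. If both children of $k'$ have $\omega\le1/2$, then (14) gives $\omega(k')\le1/4+1/4$. Thus $\omega\le1/2$ at the root. But every sensor lies below the root, so $\omega=1$ there, a contradiction. ∎

### B. Arbitrary gains

The conflict between the nodes persists outside $\mathcal F$. Fix any filter (1) with finite local levels, a node $o$ and a horizon $T$. Take $w=0$ throughout.

Write $d\sim\tilde d$ if the two disturbances produce the same $e_o$ on $[0,T]$ from zero initial errors. From zero initial errors, scaling $d$ in (3) gives $\|e_l\|_T\le\gamma_l\|d\|_T$ for every $l$.

For a node set $S\not\ni o$, let $\partial S$ consist of the links $(k,l)$ with exactly one end in $S$ whose sender $l$ lies in $S$ or receives information from $S$, directly or indirectly. Put

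$$\Lambda(S)=\sum_{(k,l)\in\partial S}\frac{\gamma_l^2}{g_{kl}}.$$

The next lemma says that accurate estimates make weak messages, which link noise can partly hide. It is similar in spirit to the limits on linear coding with noisy feedback [13].

**Lemma 6.** Let $d$ be supported on the sensors of $S$ and the links within $S$. Then there is $\tilde d\sim d$, supported on these and on $\partial S$, such that

$$\|\tilde d\|_T^2\le\frac{\Lambda(S)}{1+\Lambda(S)}\|d\|_T^2 .$$

*Proof.* Let $e$ be the response to $d$ from zero initial errors. Define a disturbance $b$ on $\partial S$ by $\epsilon_{kl}=e_l/\sqrt{g_{kl}}$ if $k\in S$, and $\epsilon_{kl}=-e_l/\sqrt{g_{kl}}$ if $l\in S$. Then $\|b\|_T^2\le\Lambda\|d\|_T^2$, where $\Lambda=\Lambda(S)$.

Substitution in (2) shows that the response to $d+b$ equals $e$ on $S$ and zero elsewhere. Here we use that a link entering $S$ but not in $\partial S$ has $e_l=0$. Thus $d+b\sim0$.

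Take $\tilde d=d-(d+b)/(1+\Lambda)=(\Lambda d-b)/(1+\Lambda)$. The bound follows because $d$ and $b$ have disjoint supports. ∎

**Theorem 5.** There is an absolute constant $c>0$ such that, for every plant with $A$ not Hurwitz, the following hold for infinitely many $N$.

1. On some network satisfying Assumption 1, every filter (1) has $\max_i\gamma_i^2/r_i\ge cN/\log^3N$.
2. On some reciprocal tree satisfying Assumption 1, every filter (1) has $\max_i\gamma_i^2/r_i\ge c\log N/\log\log N$.

The gains may be arbitrary time-varying matrices.

*Proof.* Write $\varrho=\max_i\gamma_i^2/r_i$ and assume that it is finite. Let $z$ be a persistent mode. Let $d^0$ consist of $v_k=D_k'E_k^{-1}C_kz$ for all $k$, with no link noise. Its energy at sensor $k$ is $h_k\|z\|_T^2$.

From the initial errors $e_k(0)=z(0)$, the disturbance $d^0$ produces $e_k=z$ at every node. By linearity, any $d\sim d^0$ produces $e_o=z$ from the same initial errors. Therefore:

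(∗) If for every $T$ there is $d\sim d^0$ with $\|d\|_T^2\le\vartheta\|z\|_T^2$, then $\gamma_o^2\ge1/\vartheta$.

*Part 1.* Let $m=p2^p$. Take hubs $o=o_0,o_1,\dots,o_p$. Only $o_p$ among them has a sensor, with $h=2^{-p}$.

For $0\le j<p$, hub $o_j$ is fed by $m$ disjoint one-way chains of $p$ nodes each. The first node of a chain has a sensor with $h=2^{-j}/m$. Each chain node sends to the next one, and the last sends to $o_j$, over links with $g=2^jm/p$. Every node of these chains also receives from $o_{j+1}$, with $g=2^j$. Thus $N=p^32^p+p+1$.

Splitting a flow evenly among the chains gives $r_{o_j}\le2^{j+1}$, and this bound also holds for $j=p$. Routing through $o_{j+1}$ gives $r_k\le5\cdot2^j$ for the nodes of the chains feeding $o_j$.

Let $S$ be an initial segment of such a chain. No information from $S$ reaches $o_{j+1}$, so $\partial S$ is the single link leaving $S$. Hence $\Lambda(S)\le5\varrho p/m=5\varrho2^{-p}$.

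Suppose that $\varrho\le2^p/5$, so that $\Lambda(S)\le1$. Apply Lemma 6 successively to the $p$ initial segments of each chain. Each application multiplies that chain's disturbance energy by at most $1/2$. Leave the disturbance at $o_p$ unchanged. Then (∗) applies with

$$\vartheta=2^{-p}\sum_{j<p}2^{-j}+2^{-p}\le3\cdot2^{-p}.$$

Since $r_o\le2$, we get $\varrho\ge2^p/6$. The same bound holds trivially if $\varrho>2^p/5$, and $2^p$ has order $N/\log^3N$.

*Part 2.* Take a complete $4$-ary tree of depth $p$ with root $o$. The links between depths $j-1$ and $j$ have $g=2^j$. The leaves have $h=4^{-p}$, and there are no other sensors.

The even flow gives $r_o\le2$. Routing through the root gives $r_k\le2^{j+1}$ at depth $j$. If $S$ is the subtree of a node at depth $j\ge1$, then

$$\Lambda(S)\le\varrho\,\frac{2^{j+1}+2^j}{2^j}=3\varrho .$$

Start from $d^0$, whose energy is $\|z\|_T^2$. Apply Lemma 6 to all subtrees rooted at depth $p$, then at depth $p-1$, and so on up to depth $1$. At each stage the current disturbance is a sum of parts supported in those subtrees. By (∗),

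$$2\varrho\ge\gamma_o^2\ge\Big(1+\frac1{3\varrho}\Big)^p.$$

Hence $(3\varrho+1)\ln(2\varrho)\ge p$. Since $p$ has order $\log N$, the claim follows. ∎

## VI. Illustrative Example

Consider a star with a hub that has no sensor and $m$ leaves with $h=1/m$. All links have $g=1$. Then $r_{\rm hub}=1+1/m$, and $r_{\rm leaf}\to2$ as $m\to\infty$.

Let the hub weight all leaves equally. Let each leaf put a fraction $s$ of its total weight on its own sensor. The flows (7) have energies

$$\mathcal E_{\rm hub}=1+\frac{1+(1-s)^2}{ms^2},$$

$$\mathcal E_{\rm leaf}=ms^2+2s(1-s)+(1-s)^2\Big(1+\frac{2(1-s)}{ms}+\mathcal E_{\rm hub}\Big).$$

These energies are the limits of the local levels for $Q_k=\eta^{-1}I$ as $\eta\to0$. Indeed, after rescaling time the error system tends to a stable positive system, whose $H_\infty$ gain is its static gain [14]. The table lists the leading terms for large $m$.

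| Tuning of the leaves | $s$ | Hub level | Leaf level |
|---|---|---|---|
| Ignore the hub | $1$ | $1$ | $m$ |
| Believe that the hub attains $r_{\rm hub}$ | $\approx2/m$ | $m/2$ | $m/2$ |
| Compromise | $m^{-1/2}$ | $3$ | $5$ |

In the second row each leaf uses $f=(g+r_{\rm hub})^{-1}$. It then passes on so little of its own measurement that its belief about the hub becomes badly wrong. In the third row each leaf gives its sensor about $\sqrt m/2$ times more weight than that, and every node comes within a constant factor of its optimum.

Theorem 4 shows that such a compromise is not always available when information must travel both ways along long paths.

## VII. Conclusions

For minimum energy filters with constant scalar beliefs and isotropic full-state sensors, we determined the worst-case cost of serving all nodes with one tuning. It is $\Theta(N)$ on directed networks and $\Theta(N^{2/3})$ on reciprocal networks. The reciprocal guarantee extends to finitely many types of partial sensors. The designs compute the beliefs centrally and may use large gains, while the filters themselves run locally.

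For unrestricted gains, Theorems 1 and 5 determine the directed worst case, measured against $r_i$, up to logarithmic factors. In the reciprocal case they and Theorem 2 leave a gap between $\log N/\log\log N$ and $N^{2/3}$. We do not know whether negative or time-varying weights can reduce the exponent $2/3$.
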